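# Distribution-Free Learning without Setbacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much can be learned from $n$ observations if expected payoffs may never fall along the way. There are $I$ actions with bounded and arbitrarily dependent payoffs, and foregone payoffs are observed. For selection of the best action we solve the problem exactly for all $I$ and $n$. The highest probability that can be guaranteed is the power of the binomial test of size $1/I$, and one absolutely expedient rule attains it for all indifference zones at once. The requirement costs nothing with two actions but is costly with three or more. Under the same requirement the value of minimax regret is $(\gamma_I+o(1))/\sqrt n$, where $\gamma_I=\max_{x\ge 0}x\,\Phi(\Phi^{-1}(1-1/I)-x)$. This follows from an isoperimetric inequality for regret.

Keywords: absolutely expedient, ex-ante improving, foregone payoffs, finite sample, selection procedure, minimax regret.

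JEL classification numbers: D83, D81, C44.

## 1 Introduction

How well can a decision maker learn by a given date if she has promised that her expected payoff will not fall, whatever the environment? We study this question when each observation reveals the payoffs of all actions and nothing is known about these payoffs apart from their range.

The promise comes in three strengths. A rule is *absolutely expedient* if after each history the next observation weakly raises expected payoffs (Lakshmivarahan and Thathachar, 1973). It is *ex-ante improving* if this holds on average over histories. We call it *expedient* if its final choice is in expectation at least as good as its first.

Our starting point is Schlag (2007). He shows for two actions that binomial fictitious play, which randomly rounds payoffs to 0 or 1 and then follows the leader, both attains minimax risk and is ex-ante improving. He also finds that it is not absolutely expedient and that his method breaks down for three or more dependent actions. In that paper, improving is a property to be checked once a minimax rule has been found. We impose it as a constraint and ask what can then be guaranteed. The constrained problem turns out to be solvable for any number of dependent actions.

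Suppose that the best action is ahead of all others by at least $d$. We show that the largest probability of choosing it that can be guaranteed equals the power of the best test of size $1/I$, based on $n$ tosses, of a fair coin against one with success probability $(1+d)/2$. The value is the same under all three forms of the promise. It is attained by an explicit rule, the *wheel rule*, which does not depend on $d$ and remembers only its current mixed action and the number of remaining observations. With two actions this rule attains minimax regret among all rules. With three or more actions minimax risk and improvement can be incompatible.

Regret is harder, as it matters which inferior action is chosen. Here we find the exact leading constant in large samples for each $I$. The main step is an inequality for Gaussian vectors that identifies the worst case among all correlation structures and all configurations of means.

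Earlier work addresses neighboring questions. Börgers et al. (2004) study absolute expediency when only own payoffs are observed. They compare rules by their gain in a single round and find a best one for two actions. In statistical learning, Mhammedi (2021) and Bousquet et al. (2022) construct monotone learners and bound their rates of convergence. Even-Dar et al. (2008) bound cumulative regret for rules that nearly keep up with the average action. None of these papers identifies minimax values. Without any improvement constraint, Joo (2025) characterizes minimax regret rules for several correlated normal estimates with known covariance and computes them numerically. We know of no earlier exact minimax value, or sharp asymptotic constant, for improving rules with a given number $I\ge3$ of actions.

Several of our tools are borrowed. That a single gambler with a deadline should replicate a Neyman–Pearson test goes back to Breiman (1961); see also Kulldorff (1993) and, for testing, Koning and van Meer (2026). What we add is that $I$ such gamblers can place all of their optimal bets with each other. Our bound on expedient rules adapts the argument that unbiased tests are similar (Lehmann and Romano, 2005, Section 4.1). The Gaussian inequality combines the localization lemma of Lovász and Simonovits (1993) with the argument behind the optimality of posted prices (Myerson, 1981).

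Section 2 contains the model and Section 3 defines the wheel rule. Section 4 solves the selection problem, Section 5 treats regret and Section 6 concludes.

## 2 Choice among Many Actions

There are $I\ge2$ actions. Payoff vectors $y^1,y^2,\dots$ are drawn independently from an unknown distribution $P$ on $[0,1]^I$. The components of a vector may depend on each other in any way. Let $\mu$ be the vector of means and let $r_j=\max_i\mu_i-\mu_j$ be the regret of action $j$.

A rule assigns a mixed action $p^k$ measurably to each history $y^{1,k}=(y^1,\dots,y^k)$, $k\ge0$. We call $p^0$ its *start*. Performance is evaluated at a given sample size $n$, on which the rule may depend. The rules we construct retain $p^n$ from then on. A rule is

- *absolutely expedient* if $E_P(\mu\cdot p^{k+1}\mid y^{1,k})\ge\mu\cdot p^k$ for all $P$, $k$ and $y^{1,k}$;
- *ex-ante improving* if $E_P(\mu\cdot p^{k+1})\ge E_P(\mu\cdot p^k)$ for all $P$ and $k$;
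- *expedient* if $E_P(\mu\cdot p^n)\ge\mu\cdot p^0$ for all $P$.

Each property implies the next. Conditioning only on $p^k$, as in Schlag (2007), gives a property between the first two. Our results therefore apply to that definition too.

Call a rule *pairwise* if

$$p_i^{k+1}=p_i^k+\sum_{j\ne i}c_{ij}\,(y_i^{k+1}-y_j^{k+1}),\tag{1}$$

where the numbers $c_{ij}=c_{ji}\ge0$ are determined by $y^{1,k}$. One may think of actions $i$ and $j$ as betting the amount $c_{ij}$ of probability on which of them will do better. The update preserves $\sum_ip_i^k$, and the conditional expected gain in payoff is $\sum_{i<j}c_{ij}(\mu_i-\mu_j)^2$. Hence **every pairwise rule is absolutely expedient**.

We write $\Phi$ for the standard normal distribution function and set $z_I=\Phi^{-1}(1-1/I)$.

## 3 The Wheel Rule

We first specify how much each action bets and then with whom.

### 3.1 Stakes

Under $E_d$ let $\varepsilon_1,\dots,\varepsilon_m$ be independent with values in $\{-1,1\}$ and mean $d$. Let $S$ be their sum. A *test of size* $x$ is a function $\varphi:\{-1,1\}^m\to[0,1]$ with $E_0\varphi=x$. The *binomial test* $\varphi_{m,x}$ is the test of size $x$ that equals 1 when $S$ is above some threshold, equals 0 when $S$ is below it, and is constant at the threshold. For $m\ge1$ and $x,d\in[0,1]$ define the *power* and the *stake* by

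$$\beta_m(x,d)=E_d\,\varphi_{m,x},\qquad a_m(x)=E_0(\varepsilon_1\varphi_{m,x})=\frac1mE_0(S\varphi_{m,x}).$$

Set $\beta_0(x,d)=x$.

**Proposition 1** *(i) $\beta_m(\cdot,d)$ is concave and nondecreasing, and $E_d\varphi\le\beta_m(x,d)$ for every test $\varphi$ of size $x$.*

*(ii) The stake $a=a_m(x)$ satisfies $0\le a\le\min\{x,1-x\}$ and*

$$\beta_m(x,d)\le\frac{1+d}2\,\beta_{m-1}(x+a,d)+\frac{1-d}2\,\beta_{m-1}(x-a,d).\tag{2}$$

*(iii) For every mixed action $p$ and every $i$, $\;a_m(p_i)\le\sum_{j\ne i}a_m(p_j)$.*

**Proof.** Part (i). Let $f$ be nondecreasing. By the Neyman–Pearson lemma, $\varphi_{m,x}$ maximizes $E_0(f(S)\varphi)$ among tests of size $x$. The maximum is concave in $x$ as tests can be mixed. Apply this to the likelihood ratio $\prod_t(1+d\varepsilon_t)$, which is a nondecreasing function of $S$. Monotonicity holds because $\varphi_{m,x}$ is nondecreasing in $x$.

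Part (ii). Taking $f(S)=S/m$ shows that $a_m$ is concave. Comparison with the constant test shows that $a_m\ge0$. Now fix $\varepsilon_1=\pm1$ in $\varphi_{m,x}$. This leaves a test based on $m-1$ variables whose size is $E_0((1\pm\varepsilon_1)\varphi_{m,x})=x\pm a$. Hence $x\pm a\in[0,1]$, and (2) follows by applying part (i) to these two tests.

Part (iii). Replacing $\varphi(\varepsilon)$ by $1-\varphi(-\varepsilon)$ turns size $x$ into size $1-x$ and preserves $E_0(S\varphi)$. Thus $a_m(x)=a_m(1-x)$. Being concave with $a_m(0)=0$, the function $a_m$ is also subadditive. So

$$a_m(p_i)=a_m\Big(\sum_{j\ne i}p_j\Big)\le\sum_{j\ne i}a_m(p_j).\qquad\blacksquare$$

### 3.2 Matching the Stakes

Part (iii) says that no action wishes to bet more than all others together. This is what is needed to place all bets.

After $k<n$ observations, form a circle out of $I$ half-open arcs, where arc $i$ has length $a_{n-k}(p_i^k)$. Let $c_{ij}$ be the length of the set of points in arc $i$ whose diametrically opposite point lies in arc $j$. If all stakes are zero let $c_{ij}=0$. Then $c_{ij}=c_{ji}\ge0$. By Proposition 1(iii) no arc covers more than half of the circle, so no arc contains two opposite points. Hence

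$$\sum_{j\ne i}c_{ij}=a_{n-k}(p_i^k)\quad\text{for all }i.\tag{3}$$

To make labels irrelevant, average $c$ over all orders of the arcs, which preserves (3).

The *wheel rule* is given by (1) with these coefficients. By (3) and Proposition 1(ii), no action can lose more probability than it holds. So the rule is well defined from any start, and it is absolutely expedient.

We illustrate with the uniform start. Assume $n=1$. Then $a_1(x)=\min\{x,1-x\}$ and $p_i^1=1/I+(y_i-\bar y)/(I-1)$, where $\bar y$ is the average of the $I$ observed payoffs. For $I=2$ this coincides with binomial fictitious play.

Assume next $n=2$ and $I=3$. Then $a_2(x)=\min\{x,1/4,1-x\}$, so each pair first bets $1/8$. Observing $(1,0,0)$ leads to $p^1=(14,5,5)/24$. The next bets are $c_{12}=c_{13}=5/24$ and $c_{23}=0$. The two trailing actions thus stop betting with each other in order to cover the stake of the leader.

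## 4 Minimax Risk

### 4.1 Selecting the Best Action

For $d\in(0,1]$ let $\mathcal P_{i,d}$ be the set of distributions with $\mu_i\ge\mu_j+d$ for all $j\ne i$. As in Sobel and Huyett (1957), a rule is judged by the probability of correct selection that it guarantees,

$$\min_i\ \inf_{P\in\mathcal P_{i,d}}E_P\,p_i^n.\tag{4}$$

The least favorable distributions turn out to be those of Example 1 in Schlag (2007). For $d\in[-1,1]$ define $P^{i,d}$ as follows. With probability $(1+d)/2$, action $i$ yields 1 and all others yield 0. Otherwise action $i$ yields 0 and all others yield 1.

**Proposition 2** *Fix $I\ge2$, $n\ge1$ and a mixed action $q$. The following hold for all $i$ and all $d\in(0,1]$.*

*(i) The wheel rule with start $q$ satisfies $E_P\,p_i^n\ge\beta_n(q_i,d)$ for all $P\in\mathcal P_{i,d}$.*

*(ii) Every expedient rule with start $q$ satisfies $E_{P^{i,d}}\,p_i^n\le\beta_n(q_i,d)$.*

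*(iii) The maximum of (4) equals $\beta_n(1/I,d)$, whether taken over expedient, ex-ante improving or absolutely expedient rules. The wheel rule with uniform start attains it.*

**Proof.** Part (i). Fix a history of length $k<n$ and write $m=n-k$, $x=p_i^k$ and $a=a_m(x)$. By (1) and (3), $p_i^{k+1}=x+aB$, where $B$ is a convex combination of the differences $y_i^{k+1}-y_j^{k+1}$, $j\neq i$, with weights fixed by the history. So $B\in[-1,1]$ and its conditional mean is at least $d$. Concavity gives

$$\beta_{m-1}(x+aB,d)\ge\frac{1+B}2\,\beta_{m-1}(x+a,d)+\frac{1-B}2\,\beta_{m-1}(x-a,d).$$

The right hand side is affine and nondecreasing in $B$. By (2), its conditional mean is at least $\beta_m(x,d)$. Thus $\beta_{n-k}(p_i^k,d)$ is a submartingale. It begins at $\beta_n(q_i,d)$ and ends at $p_i^n$.

Part (ii). Identify the two outcomes of $P^{i,t}$ with $\varepsilon=1$ and $\varepsilon=-1$. Then $p_i^n$ becomes a test $\varphi$. Under $P^{i,t}$ the mixed action $p$ earns $(1-t)/2+tp_i$. Expediency therefore requires

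$$t\,(E_t\varphi-q_i)\ge0\quad\text{for all }t\in[-1,1].$$

As $E_t\varphi$ is continuous in $t$, we obtain $E_0\varphi=q_i$. Now apply Proposition 1(i).

Part (iii). Every start has a component $q_i\le1/I$, and $P^{i,d}\in\mathcal P_{i,d}$. So part (ii) bounds (4) by $\beta_n(1/I,d)$ for expedient rules. By part (i) the wheel rule attains this bound. ■

Parts (i) and (ii) show that once the start is given there is no trade-off, either between actions or between values of $d$. Note also that part (i) does not use stationarity. It suffices that after each history action $i$ has an expected advantage of at least $d$ over every other action.

By the Berry–Esseen theorem, for each $x\ge0$,

$$\lim_{n\to\infty}\big(1-\beta_n(1/I,x/\sqrt n)\big)=\Phi(z_I-x).\tag{5}$$

For instance, by this approximation a guarantee of 95% at $d=0.1$ takes about 270 observations when $I=2$, about 430 when $I=3$ and about 860 when $I=10$.

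### 4.2 The Cost of Improving

We now compare with rules that are not constrained.

**Corollary 1** *(i) Let $I=2$. Suppose that choosing the worse action causes loss $g(|\mu_1-\mu_2|)\ge0$ and that choosing a best action causes none. Then the wheel rule with uniform start attains minimax risk among all rules. In particular it attains minimax regret.*

*(ii) Let $I\ge3$, fix a sufficiently large $x$ and let $d=x/\sqrt n$. For all sufficiently large $n$, binomial fictitious play achieves a strictly higher value of (4) than any expedient rule. Hence neither it nor any rule that maximizes (4) among all rules is ex-ante improving.*

**Proof.** Part (i). Consider any rule and regard $p_1^n$ as a test $\varphi$ as above. Its probabilities of correct selection under $P^{1,d}$ and $P^{1,-d}$ add up to $1+E_d\varphi-E_{-d}\varphi$. This sum is maximized by the majority test $\varphi_{n,1/2}$, for which it equals $2\beta_n(1/2,d)$. So maximal risk is at least $\sup_{d\in(0,1]}g(d)(1-\beta_n(1/2,d))$. By Proposition 2(i) the wheel rule does not exceed this value.

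Part (ii). Random rounding preserves means. By Hoeffding's inequality, binomial fictitious play errs on $\mathcal P_{i,d}$ with probability at most $(I-1)e^{-x^2/2}$. Since $z_I>0$, this is smaller than $\Phi(z_I-x)$ when $x$ is large. The claim follows from (5) and Proposition 2(iii). ■

The source of the cost is visible under $P^{i,0}$. There are then in effect only two alternatives, and one would like to give each the weight $1/2$. An expedient rule with uniform start must on average leave action $i$ with weight $1/I$.

**Remark 1** Corollary 4 of Schlag (2007) asserts that absolute expediency and minimax regret are incompatible. The argument given there has the rule follow fictitious play from the first observation on, so it concerns optimality at all sample sizes at once. Part (i) shows that the assertion does not hold for a single given sample size.

## 5 Minimax Regret

We now drop the indifference zone and let loss depend on the regret of the chosen action. Let $\mathcal L$ consist of the functions $\ell(t)=Kt^s$ and $\ell(t)=1_{\{t\ge K\}}$, where $K>0$ and $s\ge1$. For $\ell\in\mathcal L$ and $\theta\in(0,1)$ let

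$$\rho_\ell(\theta)=\sup_{x\ge0}\ \ell(x)\,\Phi(\Phi^{-1}(\theta)-x),\qquad\rho_\ell(0)=0.$$

The derivative of $\Phi(\Phi^{-1}(\theta)-x)$ with respect to $\theta$ is $\exp(x\Phi^{-1}(\theta)-x^2/2)$, which is nondecreasing in $\theta$. Hence $\rho_\ell$ is a finite, nondecreasing and convex function on $[0,1)$. It follows that $\rho_\ell$ is superadditive, and continuous on $(0,1)$.

### 5.1 Normally Distributed Scores

Consider choosing the action with the highest score, where each score is the sum of a mean, a bonus and normal noise. Suppose we only know how likely action 1 is chosen when all means are equal. The next result shows that this suffices to bound regret whenever action 1 is best.

**Proposition 3** *Let $A$ be a finite set containing 1. Let $X$ be a centered normal vector in $\mathbb R^A$ with nonsingular covariance matrix and $\operatorname{Var}(X_j-X_1)\le1$ for all $j$. Let $b\in\mathbb R^A$ and $r\in[0,\infty)^A$ with $r_1=0$. Set*

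$$\theta=\Pr\big(\arg\max_j(X_j+b_j)\ne1\big),\qquad J=\arg\max_j\,(X_j+b_j-r_j).$$

*Then $E\,\ell(r_J)\le\rho_\ell(\theta)$ for all $\ell\in\mathcal L$.*

For indicator loss this also follows from the Gaussian isoperimetric inequality (Borell, 1975). For $\ell(t)=t$, integrating that tail bound would give the area under the curve $x\mapsto\Phi(\Phi^{-1}(\theta)-x)$. The proposition replaces this area by that of the largest inscribed rectangle.

We use the localization lemma of Lovász and Simonovits (1993), as stated in Kannan et al. (1995, Lemma 2.1):

> *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^D$ with positive integrals. Then there are points $z',z''$ and an affine function $h:[0,1]\to[0,\infty)$ such that $\int_0^1h(t)^{D-1}f_i((1-t)z'+tz'')\,dt>0$ for $i=1,2$.*

**Proof.** The case $A=\{1\}$ is trivial, so let $D=|A|\ge2$. Then $0<\theta<1$. We may assume $b_1=0$ and write $X_j-X_1=w_j\cdot Z$, where $Z$ is standard normal in $\mathbb R^D$, $w_1=0$ and $|w_j|\le1$. Define

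$$C=\{z:w_j\cdot z+b_j\le0\text{ for all }j\},\qquad U(z)=\max_j\,(w_j\cdot z+b_j-r_j).$$

The set $C$ is closed and convex, and $\Pr(Z\in\operatorname{int}C)=1-\theta$. The function $U$ is convex, nonnegative and 1-Lipschitz, and it vanishes on $C$.

Let $G(z)$ be the smallest $r_j$ among the indices attaining the maximum in $U(z)$. Then $G=0$ on $C$ and $G(Z)=r_J$ almost surely. Every maximizing index at a point close enough to $z$ is also maximizing at $z$. So $\ell(G)$ is lower semicontinuous.

*Step 1: reduction to a segment.* Suppose the claim fails. Choose $\theta'\in(\theta,1)$ with $E\,\ell(G(Z))>\rho_\ell(\theta')$. Apply the lemma to

$$f_1(z)=\big(1_{\operatorname{int}C}(z)-1+\theta'\big)e^{-|z|^2/2},\qquad f_2(z)=\big(\ell(G(z))-\rho_\ell(\theta')\big)e^{-|z|^2/2}.$$

After normalizing we obtain a probability measure $\nu$ on a segment such that

$$\nu(C)>1-\theta',\qquad\int\ell(G)\,d\nu>\rho_\ell(\theta').\tag{6}$$

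The segment is not a single point since $G=0$ on $C$. Parametrize its line by arc length as $z(t)$. The density of $\nu$ is then $e^{-t^2/2}$ times a log-concave function. The segment meets $C$ in an interval $[t_-,t_+]$. Let $\theta_-=\nu(t<t_-)$ and $\theta_+=\nu(t>t_+)$, so that $\theta_-+\theta_+<\theta'$. We will show that

$$\int_{t>t_+}\ell(G)\,d\nu\le\rho_\ell(\theta_+).\tag{7}$$

The same argument applies to the left of $t_-$, and superadditivity then contradicts (6). In proving (7) we may assume $\theta_+>0$.

*Step 2: the tail of $\nu$.* Let $\nu'$ be the normal distribution with variance 1 and $\nu'(t>t_+)=\theta_+$. The ratio of the densities of $\nu$ and $\nu'$ is log-concave, so the set on which it is at least 1 is an interval. This interval has points on both sides of $t_+$, because the two measures give the same mass to each side. On $(t_+,\infty)$ the difference of the densities is therefore first nonnegative and then negative, and it integrates to zero. Hence

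$$\nu(t>t_++x)\le\nu'(t>t_++x)=\Phi(\Phi^{-1}(\theta_+)-x)\quad\text{for all }x\ge0.\tag{8}$$

*Step 3: regret along the segment.* For $x\ge0$ let $v(x)=U(z(t_++x))$. This function is convex, piecewise linear, nonnegative and 1-Lipschitz, with $v(0)=0$. So it is a finite sum

$$v(x)=\sum_k\alpha_k\max\{x-x_k,0\},\qquad x_k\ge0,\quad\alpha_k\ge0,\quad\sum_k\alpha_k\le1.$$

Take $x>0$ different from all $x_k$ and let $j$ be a maximizing index at $z(t_++x)$. The affine function belonging to $j$ is the tangent of $v$ at $x$. Its value at 0 is thus $v(x)-xv'(x)=-\sum_k\alpha_kx_k1_{\{x>x_k\}}$. This value is also at most $-r_j$, because $z(t_+)\in C$. Consequently

$$G(z(t_++x))\le\sum_k\alpha_k\,x_k\,1_{\{x>x_k\}}\le x.$$

If $\ell(t)=Kt^s$, then convexity and $\ell(0)=0$ give $\ell(G)\le\sum_k\alpha_k\ell(x_k)1_{\{x>x_k\}}$. If $\ell(t)=1_{\{t\ge K\}}$, then $\ell(G)\le1_{\{x\ge K\}}$. In both cases (7) follows by integrating and using (8). ■

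### 5.2 Large Samples

We return to unknown distributions on $[0,1]^I$.

**Proposition 4** *Fix $I\ge2$ and $\ell\in\mathcal L$. Then*

$$\lim_{n\to\infty}\ \inf\ \sup_P\ E_P\sum_jp_j^n\,\ell(\sqrt n\,r_j)=\sup_{x\ge0}\ \ell(x)\,\Phi(z_I-x),$$

*whether the infimum is taken over expedient, ex-ante improving or absolutely expedient rules. In particular, the value of minimax regret in each of these classes is $(\gamma_I+o(1))/\sqrt n$, where $\gamma_I=\max_{x\ge0}x\,\Phi(z_I-x)$.*

The rule used in the proof has two stages. The first removes nearly all weight from clearly inferior actions and estimates covariances. The second uses pairwise bets to track the choice probabilities of Proposition 3.

**Proof.** *Lower bound.* Fix $x>0$ and $n\ge x^2$. An expedient rule has $p_i^0\le1/I$ for some $i$. By Proposition 2(ii), its risk under $P^{i,x/\sqrt n}$ is at least $\ell(x)(1-\beta_n(1/I,x/\sqrt n))$. Now use (5) and take the supremum over $x$.

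For the upper bound we construct, for large $n$, a pairwise rule with maximal risk at most $\rho_\ell(1-1/I)+o(1)$. Let

$$L=\ln n,\qquad m=\lceil n/L^4\rceil,\qquad N=n-m,\qquad\delta=n^{-1/4}.$$

The notation $\tilde O(\cdot)$ suppresses a constant times a power of $L$. All error bounds depend only on $n$, $I$ and $\ell$, and so are uniform in $P$.

*Step 1: the first stage.* Start uniformly and use (1) with $c_{ij}=p_i^kp_j^k/\sqrt n$ for $k<m$. This is the replicator update

$$p_i^{k+1}=p_i^k\Big(1+n^{-1/2}\big(y_i^{k+1}-p^k\cdot y^{k+1}\big)\Big).\tag{9}$$

Write $q=p^m$. Set aside the reserve $\bar q_j=\min\{q_j,\delta\}$ and let

$$A=\{j:q_j>\delta\},\qquad M=\sum_{j\in A}(q_j-\delta)\in(0,1],\qquad u_j^0=(q_j-\delta)/M\quad(j\in A).$$

Let $V$ be the empirical covariance matrix, with divisor $m$, of the payoffs observed so far for the actions in $A$. Under $V$ each difference of two components has variance at most 1.

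*Step 2: the second stage.* For $0\le k\le N$ let $X^k$ be a centered normal vector in $\mathbb R^A$ with covariance $(1-k/N)V+L^{-2}\,\mathrm{Id}$. Let $\Psi_k(x)=E\max_j(x_j+X_j^k)$ and $F_k=\nabla\Psi_k$. Component $j$ of $F_k(x)$ is the probability that $j$ maximizes $x_j+X_j^k$. We record three properties.

(a) $F_k$ is a bounded function convolved with the $N(0,L^{-2}\,\mathrm{Id})$ density. So its derivatives up to order three are $\tilde O(1)$, uniformly in $x$, $k$ and $V$.

(b) $F_k(x)$ does not change when a constant is added to all components of $x$. Its Jacobian $DF_k$ therefore has zero row sums. It is also symmetric and nonpositive off the diagonal.

(c) $F_k(x)=E\,F_{k+1}(x+N^{-1/2}W)$, where $W\sim N(0,V)$.

Choose $b$ with $F_0(b)=u^0$. This is the familiar inversion of choice probabilities (cf. Hotz and Miller, 1993). To see that $b$ exists, note that the convex function $\Psi_0(x)-u^0\cdot x$ is invariant to adding constants and is at least $\sum_ju_j^0(\max_ix_i-x_j)$. As all $u_j^0>0$, it attains its minimum. Let $b$ be the minimizer of least norm.

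With payoff vectors restricted to $A$, define $x^0=b$ and

$$x^{k+1}=x^k+N^{-1/2}y^{m+k+1},\qquad u^{k+1}=u^k+N^{-1/2}DF_{k+1}(x^k)\,y^{m+k+1}.$$

Let $T$ be the first $k\le N$ at which some component of $u^k$ is below $-\delta/2$, with $T=\infty$ if there is none. Extending $u^k$ by zeros outside $A$, the rule plays

$$p^{m+k}=\bar q+M\,u^{\min\{k,T\}}.$$

Each step changes $u^k$ by $\tilde O(n^{-1/2})$, which is less than $\delta/2$ for large $n$. Since $\bar q_j=\delta$ on $A$, all probabilities remain nonnegative. By (b) each update has the form (1), with $c_{ij}=-MN^{-1/2}\partial_jF_{k+1,i}(x^k)$ if $k<T$ and $i,j\in A$, and with $c_{ij}=0$ otherwise. So the rule is exactly absolutely expedient. Approximations enter only in the evaluation of its risk.

*Step 3: the state after the first stage.* Label the actions so that $r_1=0$. Let $H$ be the event that all empirical first and second moments of $y^{1,m}$, including mixed ones, lie within $L/\sqrt m$ of their expectations. By Hoeffding's inequality, $H$ fails with probability $O(e^{-2L^2})$. Loss is bounded by a polynomial in $n$, so this failure contributes $o(1)$ to risk. From now on we condition on a history $y^{1,m}$ in $H$.

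Taking logarithms in (9) gives

$$\ln\frac{q_j}{q_1}=n^{-1/2}\sum_{k=1}^m(y_j^k-y_1^k)+O(m/n)=-\frac{m\,r_j}{\sqrt n}+O(1/L).$$

Hence $q_1\ge1/I-o(1)$, so $1\in A$ and $u_1^0\ge1/I-o(1)$. Moreover $\sqrt n\,r_j\le L^4\ln(2/q_j)$ for all $j$. This has two consequences. First,

$$r_j=\tilde O(n^{-1/2})\quad\text{and}\quad\ell(\sqrt n\,r_j)=\tilde O(1)\qquad\text{for }j\in A.\tag{10}$$

Second, the reserve contributes at most $\sum_j\bar q_j\,\ell(L^4\ln(2/\bar q_j))=\tilde O(\delta)$ to risk. Note finally that on $H$ the matrix $V$ is within $\tilde O(n^{-1/2})$ of the true covariance matrix.

*Step 4: tracking.* Let $e^k=F_k(x^k)-u^k$, so $e^0=0$. By (b) we may replace $y^{m+k+1}$ by the vector $\xi$ with $\xi_j=y_j^{m+k+1}-\mu_1$. Properties (a) and (c) and Taylor's formula give

$$e^{k+1}-e^k=\frac1{2N}\sum_{i,j\in A}\partial_i\partial_jF_{k+1}(x^k)\,(\xi_i\xi_j-V_{ij})+\tilde O(n^{-3/2}).$$

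By Step 3, $E\,\xi_i\xi_j=\operatorname{Cov}(y_i,y_j)+r_ir_j=V_{ij}+\tilde O(n^{-1/2})$. So the increments of $e^k$ have size $\tilde O(n^{-1})$ and conditional mean $\tilde O(n^{-3/2})$. Summing the conditional means and applying Doob's $L^2$ inequality to the remaining martingale yields

$$E\max_{k\le N}|e^k|=\tilde O(n^{-1/2}).$$

Since $F_k\ge0$, the event $T\le N$ implies $\max_k|e^k|>\delta/2$. By Markov's inequality it has probability $\tilde O(n^{-1/4})$. As $u^{\min\{N,T\}}$ is bounded, we conclude that

$$E\,u^{\min\{N,T\}}=E\,F_N(x^N)+\tilde O(n^{-1/4}).\tag{11}$$

*Step 5: normal approximation.* Again restricting vectors to $A$, let

$$\hat x^k=b-\sqrt N\,r+N^{-1/2}\sum_{t=1}^k(y^{m+t}-\mu).$$

All components of $x^N-\hat x^N$ are equal, so $F_N(x^N)=F_N(\hat x^N)$. The increments of $\hat x^k$ are centered. The expansion used in Step 4 therefore shows that $E\big(F_{k+1}(\hat x^{k+1})-F_k(\hat x^k)\big)=\tilde O(n^{-3/2})$. Summing over $k$,

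$$E\,F_N(x^N)=F_0(b-\sqrt N\,r)+\tilde O(n^{-1/2}).\tag{12}$$

By (10)–(12) and $M\le1$, conditional risk is at most

$$\sum_{j\in A}F_{0,j}(b-\sqrt N\,r)\,\ell(\sqrt n\,r_j)+o(1).$$

Let $\tau=\sqrt{1+2L^{-2}}$ and $\kappa=\tau\sqrt{n/N}$, so that $\kappa\to1$. Apply Proposition 3 with noise $X^0/\tau$, bonuses $b/\tau$, regrets $\sqrt N\,r/\tau$ and loss $\ell(\kappa\,\cdot)\in\mathcal L$. It bounds the sum by $\rho_{\ell(\kappa\cdot)}(1-u_1^0)$.

Now $\rho_{\ell(\kappa\cdot)}(\theta)$ equals $\kappa^s\rho_\ell(\theta)$ for power loss and $\Phi(\Phi^{-1}(\theta)-K/\kappa)$ for indicator loss. Both expressions are nondecreasing in $\theta$ and continuous at $(\kappa,\theta)=(1,1-1/I)$. Since $u_1^0\ge1/I-o(1)$, risk is at most $\rho_\ell(1-1/I)+o(1)$. ■

Rounded values of the constant are as follows.

| $I$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\gamma_I$ | 0.17 | 0.29 | 0.44 | 0.64 | 1.26 |

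The first entry is the unconstrained constant reported by Schlag (2007), in line with Corollary 1(i).

For large $I$ we have $\gamma_I\sim z_I\sim\sqrt{2\ln I}$. To see this, take $x=z_I-\sqrt{z_I}$ for a lower bound, and note that $x\,\Phi(z_I-x)\le E|Z+z_I|\le z_I+1$ for a standard normal variable $Z$. In comparison, the regret of fictitious play is at most the expected maximum of the centered sample means, which Hoeffding's lemma bounds by $\sqrt{\ln I/(2n)}$. So in large samples expediency raises minimax regret by a factor of at least $2-o(1)$ as $I\to\infty$.

## 6 Conclusion

An expedient rule must on average preserve the initial weight of an action that is exactly as good as a block of identical rivals. For the criteria considered here, this single restriction determines what can be guaranteed. Other forms of dependence and other configurations of means do no further harm. Demanding improvement after every history does none either.

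Two limits of the analysis should be kept in mind. Our rules use the sample size, and we make no claim about rules that must perform well at all dates. Moreover, while the selection result is exact for all $I$ and $n$, the regret result for $I\ge3$ is asymptotic. Proposition 2(ii) bounds the maximal regret of an expedient rule from below by $\max_{d\in[0,1]}d\,(1-\beta_n(1/I,d))$. We do not know whether this bound is attained for every $n$ when there are more than two actions.
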